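\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\s}{\mathtt{s}}

\begin{document}
\title{Productivity of Test-Free Logic Programs:\\
One Stream of Numbers Is Decidable, Two Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A logic program is observationally productive if matching alone always
terminates on it, while unification can go on forever supplying constructors
for matching to consume. Komendantskaya, Johann and Schmidt proposed an
incomplete check for this property, which compares the constructors consumed
with those produced. We ask for which data such a check could be made exact.

To separate the bookkeeping of constructors from case analysis, we study
\emph{test-free} programs: each sort has at most one constructor, each
predicate has at most one clause, heads are linear, and there are no
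existential variables.

For test-free programs over numbers and streams of numbers, we prove that
observational productivity is PSPACE-complete if each predicate has at most
one stream argument, and $\Pi^0_2$-complete for a single clause with two.
More generally, over any fixed signature, productivity of test-free programs
is decidable for exactly those argument types whose unfolding has at most one
non-isolated infinite branch. For every other type, neither productivity nor
its failure is recursively enumerable.
\end{abstract}

\section{Introduction}

A non-terminating logic program can be useful, provided that its work divides
into finite stages. Structural resolution makes such stages explicit. It
resolves by matching for as long as possible, and then lets one unification
step supply the term structure needed to continue. Komendantskaya, Johann and
Schmidt~\cite{KJS} call a program \emph{universally observable} if every
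stage is finite. They call it \emph{observationally productive} if, in
addition, some derivation has infinitely many stages.

\begin{example}[Consuming and producing]\label{ex:q}
Write $[t_1,\dots,t_n\,|\,t]$ for nested applications of the stream
constructor $\mathtt{scons}$, and consider
\[
\mathtt q([\s(X)\,|\,L])\;\gets\;\mathtt q([X,X\,|\,L]),\ \mathtt q(L).
\]
A matching step can increase both the length and the size of the argument.
But it decreases the sum of $3^x$ over the entries $x$, so every stage is
finite. When matching stops, at $\mathtt q([X\,|\,L])$ say, unification
supplies the missing $\s$. The program is observationally productive.
\end{example}

The checker of~\cite{KJS} looks for patterns of constructors that matching
removes and unification restores. It is meant as a sufficient condition only.
Indeed no checker is exact on all programs, since clauses that distinguish
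$\mathtt 0$ from $\s(X)$ can simulate counter machines. That obstacle comes
from case analysis, however. It leaves open whether the balance between
consumption and production can itself be computed.

We therefore consider programs with no case analysis, no equality tests and
no existential variables. We call them \emph{test-free}. Such a program only
removes, adds, copies, discards and moves structure. Example~\ref{ex:q} is
test-free. So are the programs $P_2$--$P_5$ of~\cite{KJS}, and the program
$P_7$ that motivates the dynamic checks there. Test-free programs also arise
as abstractions of others.

\begin{example}[Forgetting a test]
The running example of~\cite{KJS} is
$\mathtt{from}(X,[X\,|\,Y])\gets\mathtt{from}(\s(X),Y)$. Renaming the second
$X$ in the head gives a test-free clause with one stream argument. This
clause has all the matching steps of the original and is still universally
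observable.
\end{example}

We locate the exact boundary for this class. Over the symbols $\s$ and
$\mathtt{scons}$, it lies between one stream of numbers and two.
\begin{enumerate}
\item With two stream arguments, observational productivity is
$\Pi^0_2$-complete, even for one clause. It is thus as hard as deciding
whether a Turing machine halts on all inputs.
\item With at most one stream argument per predicate, and any number of
numerical arguments, it is PSPACE-complete.
\end{enumerate}
These two cases account for all signatures with at most one constructor per
sort. We assign a \emph{rank} to each argument type, and show that
productivity of test-free programs is decidable precisely up to rank one.

The closest earlier result is Ben-Amram's decision procedure for size-change
termination with difference constraints and no fan-in~\cite{BA}. In our terms
it treats programs whose arguments are all numbers. We show that one
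unbounded stack of numbers can be added without leaving PSPACE, and that two
make the problem undecidable.

Section~\ref{sec:def} defines test-free programs and rank.
Section~\ref{sec:two} proves the lower bound, Section~\ref{sec:one} gives the
exact check, and Section~\ref{sec:all} extends both to arbitrary types.
Section~\ref{sec:rel} discusses related work and Section~\ref{sec:con}
concludes. Proofs not given in the text are in Appendix~A. From~\cite{KJS} we
use only definitions.

\section{Test-Free Programs and Their Rank}\label{sec:def}

A \emph{call} of a program $P$ is a clause $H\gets B_1,\dots,B_n$ together
with an index $i$. It rewrites every instance $\theta(H)$ to $\theta(B_i)$.
The \emph{rewriting tree} of an atom collects all rewriting derivations from
it: an atom has a child for each clause whose head matches it, and that child
has the instantiated body atoms as children. If a leaf atom unifies with a
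renamed clause head, a \emph{transition} applies the most general unifier to
the tree and extends its branches by rewriting.

\begin{definition}[Observational productivity~\cite{KJS}]
$P$ is \emph{universally observable} if the rewriting tree of every atom is
finite. It is \emph{observationally productive} if it is also
\emph{existentially live}, that is, some rewriting tree starts an infinite
sequence of transitions.
\end{definition}

All terms are finite. A sequence of calls is \emph{executable} if some atom
has a rewriting derivation that follows it. By K\"onig's lemma, $P$ is
universally observable iff no infinite sequence of calls is executable.

\begin{definition}[Test-free program]
A \emph{one-constructor signature} is a finite many-sorted signature in which
each sort is the result sort of at most one function symbol, its
\emph{constructor}. A \emph{type} is a finite list of sorts, and each
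predicate has a type. A well-sorted program over such a signature is
\emph{test-free} if no variable occurs twice in a head, every variable of a
clause occurs in its head, and each predicate heads at most one clause.
\end{definition}

Queries are not required to be well-sorted, but this makes no difference. The
\emph{call graph} has the predicates as vertices and the calls as edges.

\begin{lemma}[Sorts and liveness]\label{lem:basic}
Let $P$ be test-free.
\begin{enumerate}
\item Every executable sequence is executable from a well-sorted atom.
\item If $P$ is universally observable, then it is existentially live iff its
call graph has a cycle.
\end{enumerate}
\end{lemma}

So the whole difficulty lies in universal observability. It depends on the
following property of types.

\begin{definition}[Unfolding, rank]
The \emph{unfolding} of a type is the tree whose root has the listed sorts as
children, and in which a node of sort $\tau$ has as children the argument
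sorts of the constructor of $\tau$, if any. An infinite branch is a
\emph{limit} if it is not isolated, that is, if other infinite branches leave
it at infinitely many nodes. The \emph{rank} of a type, or of a predicate of
that type, is its number of limits.
\end{definition}

\begin{example}[Ranks]
Let $\Sigma_0$ consist of $\s:\kw{nat}\to\kw{nat}$ and
$\mathtt{scons}:\kw{nat}\times\kw{stream}\to\kw{stream}$. Over $\Sigma_0$,
the rank is the number of stream arguments. If elements have a sort without a
constructor, then a stream has rank $0$ and a stream of streams has rank $1$.
Binary trees have infinite rank.
\end{example}

In the next two sections we work over $\Sigma_0$. Since heads are linear,
rewriting does not depend on the names of the variables in an atom. We may
thus identify $\s^n(X)$ with the number $n$, and a stream term with the
finite list of its entries. Increasing numbers, or appending entries to the
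ends of lists, never disables a derivation.

\section{Two Streams: Zero Tests without Case Analysis}\label{sec:two}

The \emph{counter operations} are $\kw{nop}$, $\kw{inc}$, $\kw{dec}$ and
$\kw{zero}$. The last two require the counter to be positive and zero,
respectively. An infinite sequence of operations is \emph{legal} if a counter
can perform it from some initial value in $\Nat$. A \emph{two-counter
machine} is a finite directed graph whose edges are labelled by pairs of
operations. An \emph{infinite run} is an infinite path, starting anywhere,
whose two sequences of operations are legal. The machine is \emph{mortal} if
it has no infinite run. The next lemma is a standard fact, cf.~\cite{Her,KS};
we include a proof for our conventions.

\begin{lemma}[Mortality]\label{lem:mortal}
Mortality of two-counter machines is $\Pi^0_2$-hard. Some machine has
infinite runs, none of which is ultimately periodic.
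\end{lemma}

A test-free program cannot prevent a false zero test, because a large enough
query survives any given finite number of steps. Our aim is to allow only
finitely many false tests in an infinite derivation. Define the stream terms
\[
\begin{array}{rcl@{\qquad}rcl}
H=B_{\kw{nop}}&=&[\s(X),J,\s(U)\,|\,L], &
B_{\kw{dec}}&=&[X,J\,|\,L],\\[2pt]
B_{\kw{inc}}&=&[\s(\s(X)),J,J,\s(U)\,|\,L], &
B_{\kw{zero}}&=&[\s(X),U,\s(U),\s(U)\,|\,L],
\end{array}
\]
and let $C$ be the clause
\[
\mathtt c(H)\gets \mathtt c(B_{\kw{nop}}),\ \mathtt c(B_{\kw{inc}}),\
\mathtt c(B_{\kw{dec}}),\ \mathtt c(B_{\kw{zero}}).
\]
We identify its four calls with the four operations.

Call the first two entries of the list $x$ and $j$, and view the rest as a
stack, the \emph{store}. Then $\kw{inc}$ increments $x$ and pushes $j$, while
$\kw{dec}$ decrements $x$ and pops. The operation $\kw{zero}$ reads the top
entry $u$, pushes a copy of it, which we call a \emph{token}, and sets $j$ to
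$u-1$. A truthful zero test finds the previous token on top. A test that
finds an entry pushed by $\kw{inc}$ makes a smaller token. The derivation may
later dig out an older, larger token, but that costs at least a unit of $x$,
because each zero test raises the store without raising $x$.

\begin{example}[A false zero test]
In the derivation
\[
[1,1,2]\xrightarrow{\kw{inc}}[2,1,1,2]\xrightarrow{\kw{zero}}[2,0,1,1,2]
\xrightarrow{\kw{dec}}[1,0,1,2]\xrightarrow{\kw{dec}}[0,0,2]
\]
the false test makes a token of value $1$. By the time the entry $2$ is on
top again, $x$ has dropped from $1$ to $0$.
\end{example}

\begin{lemma}[Eventual correctness]\label{lem:counter}
Every legal sequence is executable for $C$. Every infinite sequence that is
executable for $C$ has a legal suffix.
\end{lemma}

\begin{theorem}[Two streams]\label{th:two}
Universal observability and observational productivity are
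$\Pi^0_2$-complete for test-free programs over $\Sigma_0$ with one clause and
one predicate, of type $(\kw{stream},\kw{stream})$.
\end{theorem}

\noindent{\sc Proof:}
Universal observability says that for each atom there is an $n$ such that no
derivation from it has length $n$. With Lemma~\ref{lem:basic}, this puts both
properties in $\Pi^0_2$ for all test-free programs.

Take a two-counter machine with vertices $1,\dots,m$ and at least one edge.
Let primes denote a renamed copy of the terms above. Our clause has the head
\[
\mathtt p([\s(Y_1),\dots,\s(Y_m)\,|\,H],\ H').
\]
For each edge from $q$ to $q'$ with label $(o,o')$ it has the body atom
\[
\mathtt p([Y_q,\dots,Y_q,\s(Y_q),Y_q,\dots,Y_q\,|\,B_o],\ B'_{o'}),
\]
where $\s(Y_q)$ is the $q'$-th of the $m$ displayed entries.

Every infinite run is executable: start the two counters as in
Lemma~\ref{lem:counter}, and let the $m$ entries be $2$ at the current vertex
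and $1$ elsewhere. Conversely, let $e_1e_2\dots$ be an executable sequence of
edges. Let $y_t$ be the entry for the source of $e_t$ just before step $t$.
Then $y_{t+1}=y_t$ if $e_{t+1}$ starts where $e_t$ ends, and $y_{t+1}=y_t-1$
otherwise. So some suffix is a path. By Lemma~\ref{lem:counter}, applied to
both counters, some suffix of that path is an infinite run.

Hence the clause is universally observable iff the machine is mortal. Its
call graph has a cycle, so the same holds for observational productivity. Now
apply Lemma~\ref{lem:mortal}. \qed

\section{One Stream: An Exact Productivity Check}\label{sec:one}

A \emph{stack machine} is a finite directed graph acting on registers
$r_1,\dots,r_k$ over $\Nat$ and on one stack of numbers. Each edge is
labelled $\kw{push}\ r_i$, $\kw{pop}\ r_i$, or $r_i:=r_j+c$ with
$c\in\{-1,0,1\}$. An edge is blocked if it would pop the empty stack or make
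a register negative.

A test-free program over $\Sigma_0$ whose predicates have rank at most one
compiles into a stack machine of polynomial size. Predicates become vertices,
numerical arguments are kept in registers, and the stream argument is the
stack. A call becomes a non-empty path through fresh vertices. The path pops
the entries displayed in the head and subtracts to find the values of the
head's numerical variables, blocking exactly if the head does not match. It
then builds the arguments of the body atom. The rest of the stack stays in
place, since a stream in the body must end in the head's only stream
variable. A predicate without a stream argument calls only predicates without
one, and ignores the stack. Thus the program is universally observable iff
the machine has no infinite run from any configuration.

Call a walk in the machine \emph{safe} if no prefix of it has more pops than
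pushes. A safe walk never reads the initial stack. It therefore acts on the
registers by a map $F(r)_i=r_{\sigma(i)}+c_i$, for some function $\sigma$ on
$\{1,\dots,k\}$ and integers $c_i$.

\begin{definition}[Witness]
A \emph{witness} is a non-empty, closed, safe walk such that
$\sigma\circ\sigma=\sigma$, and $c_i\ge0$ whenever $\sigma(i)=i$.
\end{definition}

\begin{lemma}[Witnesses characterise non-termination]\label{lem:wit}
A stack machine with an infinite run has a witness. Every witness can be
repeated forever from a suitable configuration.
\end{lemma}

To compute $\sigma(i)$ and $c_i$, follow \emph{thread} $i$ backwards from
register $r_i$ at the end of the walk. On crossing $r_a:=r_b+c$, a thread in
$r_a$ moves to $r_b$ and gains weight $c$. On crossing $\kw{pop}\ r_a$, a
thread in $r_a$ waits on the stack until the matching $\kw{push}\ r_b$, and
then moves to $r_b$. Other threads are unaffected. Thread $i$ arrives in
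$r_{\sigma(i)}$ with weight $c_i$.

At any time at most $k$ stack cells hold a thread, and the other cells only
need to be counted. This is the reason for the next bound.

\begin{lemma}[Short witnesses]\label{lem:short}
If a stack machine of size $n$ has a witness, then it has one of length
$2^{n^{O(1)}}$.
\end{lemma}

\begin{proposition}[PSPACE-hardness]\label{prop:hard}
Universal observability and observational productivity are PSPACE-hard for
test-free programs over $\Sigma_0$ with one clause and one predicate, of type
$(\kw{stream})$.
\end{proposition}

\begin{theorem}[One stream]\label{th:one}
Universal observability and observational productivity are PSPACE-complete
for test-free programs over $\Sigma_0$ in which each predicate has at most
one stream argument.
\end{theorem}

\noindent{\sc Proof:}
Guess a walk backwards, one edge at a time, within the length bound of
Lemma~\ref{lem:short}. Store its last vertex, the current vertex, the length,
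and the number $d$ of pops whose push has not yet been met. A push met with
$d=0$ leaves $d$ unchanged. For each thread, store its weight and its
location, which is a register or the value of $d$ at which it began to wait.
In binary this takes polynomial space. The walk is safe iff $d=0$ when the
guessing stops, so these data tell whether it is a witness. Membership
follows from Savitch's theorem and Lemmas~\ref{lem:wit} and~\ref{lem:basic}.
Hardness is Proposition~\ref{prop:hard}. \qed

\section{Arbitrary Types: The Dichotomy}\label{sec:all}

Fix a one-constructor signature $\Sigma$. An infinite branch of an unfolding
can store a number, so a limit can store a stream of numbers. The first lemma
makes this precise. The second says that a type of rank at most one can store
nothing more. Both translations keep the clauses and calls of a program, and
change only the arguments of its atoms.

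\begin{lemma}[Embedding]\label{lem:embed}
Let $P$ be a test-free program over $\Sigma_0$ with one clause and one
predicate, which has $r\in\{1,2\}$ arguments, all streams. Suppose that each
argument of the head contains $\s$, and that the $i$-th argument of each body
atom uses only variables from the $i$-th argument of the head. For every
fixed type over $\Sigma$ of rank at least $r$, one can translate $P$ in
polynomial time into a test-free program whose predicate has that type, with
the same executable sequences.
\end{lemma}

\begin{lemma}[Flattening]\label{lem:flat}
A test-free program over $\Sigma$ whose predicates have rank at most one can
be translated in polynomial time into such a program over $\Sigma_0$, with
the same executable sequences.
\end{lemma}

\begin{theorem}[Dichotomy]\label{th:main}
For test-free programs over a fixed one-constructor signature, the following
hold for universal observability and for observational productivity.
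\begin{enumerate}
\item If all predicates have rank at most one, the problem is in PSPACE.
\item For each type of rank one, it is PSPACE-complete for programs with one
clause and one predicate, of that type.
\item For each type of rank at least two, it is $\Pi^0_2$-complete for
programs with one clause and one predicate, of that type.
\end{enumerate}
\end{theorem}

\noindent{\sc Proof:}
Part 1 follows from Lemma~\ref{lem:flat} and Theorem~\ref{th:one}. The
clauses built for Proposition~\ref{prop:hard} and Theorem~\ref{th:two}
satisfy the hypotheses of Lemma~\ref{lem:embed}, which gives the lower
bounds. Both translations preserve the call graph, so Lemma~\ref{lem:basic}
carries the results over to productivity. \qed

\medskip
In particular, at each type of rank at least two, every sound checker misses
some productive test-free clause, even if the checker is allowed to diverge.
The same boundary determines when a search for repeating behaviour can find
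every failure of observability.

\begin{corollary}[Repeating behaviour]
If a test-free program whose predicates have rank at most one is not
universally observable, then some periodic infinite sequence of calls is
executable. For each type of rank at least two, some test-free clause of that
type is not universally observable, yet has no ultimately periodic infinite
executable sequence.
\end{corollary}

\noindent{\sc Proof:}
For the first claim, flatten the program and repeat a witness. For the
second, apply the construction of Theorem~\ref{th:two}, and then
Lemma~\ref{lem:embed}, to the machine in the second part of
Lemma~\ref{lem:mortal}. Every infinite executable sequence has a suffix that
is a run of this machine. \qed

\section{Related Work: Size-Change Termination and Stream Productivity}
\label{sec:rel}

Fu and Komendantskaya~\cite{FK} relate resolution by matching to term
rewriting. Komendantskaya and Li~\cite{KL} go on to certify the productivity
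of individual derivations. For general rewrite systems, termination is
$\Pi^0_2$-complete~\cite{EGZ}, and it is undecidable for one
rule~\cite{Dau}. Those simulations of Turing machines use the failure of a
pattern to match a different symbol, which cannot happen in a well-sorted
derivation of a test-free program.

Ben-Amram~\cite{BA} studies termination under constraints $x'\le y+c$ on
natural numbers. He shows that it is undecidable in general, and
PSPACE-complete if each target variable has at most one constraint per
transition (no fan-in). Test-free programs have no fan-in, since each new
number comes from one old number, so his lower bound does not give
Theorem~\ref{th:two}. Our use of threads and idempotent loops comes from the
size-change principle~\cite{LJB}, and the use of integer programming
from~\cite{BA}. Proposition~\ref{prop:hard} adapts the hardness results of
those papers to our format. What is new in Theorem~\ref{th:one} is the stack,
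for which we rely on a theorem of Atig et al.~\cite{Atig}.

The aim of a check that is optimal once data values are ignored is due to
Endrullis, Grabmayer and Hendriks~\cite{EGH08}, who achieve it for a class of
stream specifications. They also show that productivity is
$\Pi^0_2$-complete for specifications with a single data
element~\cite{EGH09}. That construction nests recursively defined functions
which interleave and sample entire streams. Our arguments are constructor
terms, and a step changes only a bounded prefix of each stream.

Three other results are close in spirit to Section~\ref{sec:two}.
Reps~\cite{Reps} proves a data-dependence problem undecidable for programs
that build and take apart pairs, with branch conditions ignored. Lohrey,
Steinberg and Zetzsche~\cite{LSZ} record zero tests on a tape of counters,
and verify them by inspecting the final tape. An infinite derivation has no
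final state to inspect. We instead make errors spend a finite resource, as in
undecidability proofs for lossy counter machines~\cite{Mayr}. Those machines
have zero tests or resets, and Lemma~\ref{lem:counter} does without either.

\section{Conclusions}\label{sec:con}

For test-free programs, the balance between consuming and producing
constructors can be decided exactly up to rank one, in polynomial space for
each fixed signature. From rank two onwards it is $\Pi^0_2$-complete, and two
streams of numbers in a single clause already reach that level. Our counter
copies numbers. We leave open whether two streams of numbers remain
undecidable when body atoms, too, must be linear.

\section*{Appendix A. Proofs}

\subsection*{Proof of Lemma~\ref{lem:basic}: Sorts and liveness}

1. Fix a variable $Z_\tau$ of each sort. For an arbitrary term $t$, define
$\lfloor t\rfloor_\tau$ as follows. If the top symbol of $t$ is not the
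constructor of $\tau$, it is $Z_\tau$. Otherwise keep that symbol and treat
its arguments recursively, at their sorts. Extend this to atoms. For a
well-sorted atom $A$ we have $\lfloor\theta(A)\rfloor=\theta'(A)$, where
$\theta'(X)=\lfloor\theta(X)\rfloor_\tau$ for $X$ of sort $\tau$. So
$\lfloor\cdot\rfloor$ maps any derivation to a well-sorted one with the same
calls.

2. If the call graph is acyclic, the number of nodes in a rewriting tree is
bounded independently of the root. Each transition adds a node, so $P$ is not
live.

Suppose there is a cycle, and take a well-sorted atom whose predicate is on
it. Follow the calls of the cycle down its rewriting tree. The tree is
finite, so we reach an atom $A$ that is not an instance of the head $H$ for
its predicate. As there is no other clause for that predicate, $A$ is a leaf.
Expand the variables of $A$ by the constructors of their sorts, to a depth
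greater than that of $H$. Every symbol of $H$ then occurs at the same
position of the resulting atom. Since $H$ is linear, that atom is an instance
of $H$. So $A$ unifies with a renamed $H$, and the unification algorithm
yields a well-sorted most general unifier. The transition leads to the
rewriting tree of another well-sorted atom with the same predicate as the old
root, and we can repeat the argument forever. \qed

\subsection*{Proof of Lemma~\ref{lem:mortal}: Mortality}

It is $\Pi^0_2$-complete whether a deterministic counter machine $M$ halts on
all inputs. Build $M'$ with additional counters $I,K,T$, a scratch counter,
and the following main loop, starting in a state $q_0$. Clear all counters
except $I$ and $K$. Increment $K$, copy $K$ to $T$, and copy $I$ to the input
counter. Simulate $M$, decrementing $T$ before each step. Halt if $M$ halts,
and return to $q_0$ when $T$ is exhausted. Each inner loop decrements a
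counter that it does not increment. So from any configuration $M'$ halts or
reaches $q_0$. From $q_0$ it runs forever iff $M$ diverges on input $I$.

Reduce to two counters by Minsky's encoding~\cite{Min}, in which the counters
are exponents of primes in the first counter. Let the routine for each
instruction first check that the first counter is positive and the second is
zero, and block otherwise. The routine then uses successive loops, each
decrementing one counter and incrementing only the other. Hence it ends or
blocks from any configuration. Every positive integer encodes some counter
values, since additional prime factors have no effect. So the two-counter
machine is mortal iff $M$ halts on all inputs.

If $M$ never halts, infinite runs exist. Each visits $q_0$ infinitely often,
with unbounded gaps, so none is ultimately periodic. \qed

\subsection*{Proof of Lemma~\ref{lem:counter}: Eventual correctness}

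Represent the counter value $c$ by $x=c+1$, $j=1$, and a store of $c$ ones on
top of one or more twos. Such a list matches $H$, and each operation that the
counter can perform preserves the representation. This proves the first
claim.

Now take an infinite derivation. If it has finitely many zero tests, the
suffix after the last one is legal, with $x$ as the counter. Otherwise number
the zero tests $1,2,\dots$. Just before test $n$, let $x_n$ be the value of
$x$, let $h_n$ be the height of the store, and let $u_n$ be its top entry.
The difference between the height and $x$ grows by one at each zero test and
is otherwise constant. So for some integer $e$,
\begin{equation}\label{eq:h}
h_n=x_n+n+e .
\end{equation}
In particular $h_n\to\infty$.

The \emph{origin} of a store entry is the number of zero tests up to and
including the step that pushed it. Initial entries have origin $0$. An entry
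of origin $m\ge1$ is either the token of test $m$, with value $u_m$ and at
height $h_m+1$, or was pushed by $\kw{inc}$ and has value $u_m-1$.

Let the \emph{parent} of $n\ge1$ be the origin of the entry that test $n$
reads. The parent is less than $n$, so this makes $\Nat$ a tree with root
$0$. There are finitely many entries of each origin, each at a fixed height,
and $h_n\to\infty$. So the tree is finitely branching, and by K\"onig's lemma
it has an infinite branch.

Let $n$ have parent $m\ge1$. If test $n$ does not read the token of test $m$,
then $u_n=u_m-1$. If it does, then $u_n=u_m$ and $h_n=h_m+1$, so
by~\eqref{eq:h}
\[
x_n=x_m-(n-m-1).
\]
In both cases $(u_n,x_n)\le(u_m,x_m)$ lexicographically. Equality holds only
if $n=m+1$ and test $n$ reads the token of test $m$.

Along the infinite branch these pairs are eventually constant. So the branch
contains every sufficiently large $n$. For all such $n$, the value $x_n$ is a
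constant $x^*$, and test $n+1$ reads the token of test $n$. That token is not
popped between the two tests, so $x\ge x^*$ throughout that interval. From
some point on, therefore, $x-x^*$ is non-negative, follows $\kw{inc}$ and
$\kw{dec}$, and is $0$ at every zero test. The corresponding suffix is
legal. \qed

\subsection*{Proof of Lemma~\ref{lem:wit}: Witnesses characterise
non-termination}

An infinite run has infinitely many times after which the stack never falls
below its current height. By the pigeonhole principle and Dickson's lemma,
two of these times have the same vertex and register vectors $r\le r'$, with
$r$ the earlier. The walk between them is closed and safe, and its map $F$
satisfies $F(r)\ge r$. As $F$ is monotone on $\mathbb Z^k$, we have
$F^m(r)\ge r$ for all $m$. Choose $m\ge1$ with $\sigma^m$ idempotent, and
repeat the walk $m$ times. If $\sigma^m(i)=i$, the $i$-th constant of the
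repeated walk is $F^m(r)_i-r_i\ge0$. So it is a witness.

Conversely, a safe walk of length $\ell$ can be executed whenever all
registers are at least $\ell$. Given a witness, start with all registers
equal to $2\ell$. After each repetition, the registers fixed by $\sigma$ are
still at least $2\ell$. Every other register is at least $\ell$, because
$\sigma(i)$ is a fixed point and $c_i\ge-\ell$. \qed

\subsection*{Proof of Lemma~\ref{lem:short}: Short witnesses}

Two languages are \emph{Parikh-equivalent} if each word of either is a
permutation of a word of the other. We use two published results.
\begin{itemize}
\item[(A)] A one-counter automaton with $m$ states over an alphabet $\Gamma$
has a Parikh-equivalent nondeterministic finite automaton (NFA) with
$O(|\Gamma|\,m^{O(\log m)})$ states~\cite[Theorem~22 of the arXiv
version]{Atig}.
\item[(B)] If a system of $k$ linear equations in $N$ unknowns, with integer
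coefficients and constants of absolute value at most $a$, is solvable over
$\Nat$, then it has a solution with entries at most
$N(ka)^{2k+1}$~\cite{Pap}.
\end{itemize}
Here ``exponential'' means at most $2^{n^{O(1)}}$. Fix a witness, with base
vertex $q$ and function $\sigma$.

\paragraph{Balanced walks.}
A safe walk is \emph{balanced} if it has as many pops as pushes. Add a
register $r_0$, a vertex $\hat q$, an edge from $q$ to $\hat q$ labelled
$r_0:=r_0+0$, and a loop at $\hat q$ labelled $\kw{pop}\ r_0$. The balanced
walks from $q$ to $\hat q$ are exactly the safe closed walks at $q$, followed
by the new edge and by pops of the remaining cells. The added steps do not
affect threads $1,\dots,k$. The closed walk is non-empty iff the whole walk
has length at least two.

For $D\subseteq\{1,\dots,k\}$, a \emph{$D$-state} is a vertex together with a
map from $D$ to the registers. Follow the threads in $D$ backwards along a
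balanced walk, from a $D$-state $v$ at its end to a $D$-state $w$ at its
start. For each edge write one letter, the vector in $\{-1,0,1\}^k$ of
weights gained, with zeros outside $D$. Let $K_D(v,w)$ be the set of all
words obtained in this way.

\paragraph{A finite automaton.}
We claim that every $K_D(v,w)$ has a Parikh-equivalent NFA of exponential
size. Call a pop \emph{marked} if a non-empty set $E\subseteq D$ of threads
begins to wait there. Its \emph{block} extends from it to its matching push.
The inside of the block is balanced. During it the threads in $E$ gain no
weight, and those in $D\setminus E$ move as usual. So the word of the block
belongs to a language
\begin{equation}\label{eq:block}
\mathbf 0\;K_{D\setminus E}(v',w')\;\mathbf 0 ,
\end{equation}
and the inside can be replaced by any balanced walk with the same $v',w'$.
Outside the outermost blocks, pops and pushes move no threads, and need only
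be well nested.

Consider the following one-counter automaton on the $D$-states, which starts
in $v$ and accepts in $w$, both with counter zero. It crosses edges backwards
and reads their letters. At an assignment it updates the threads. At an
unmarked pop it increments its counter, and at a push it decrements it. It
crosses a whole block in one transition, which chooses the pop, $w'$ and the
push, and updates the threads accordingly. This transition leaves the counter
unchanged and reads a new letter naming the language~\eqref{eq:block}.
Substituting the named languages for the new letters gives exactly
$K_D(v,w)$.

The automaton has exponentially many states and letters. By (A), it has a
Parikh-equivalent NFA with at most $M$ states and transitions, for an
exponential $M$ independent of $D,v,w$. Substitution respects Parikh
equivalence, and $D\setminus E$ is smaller than $D$. So we can replace each
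transition on a new letter by an NFA obtained inductively. The resulting
sizes for $|D|\le d$ satisfy $S_0\le M$ and $S_d\le M(S_{d-1}+3)$. Hence
$S_k\le(4M)^{k+1}$, which proves the claim.

\paragraph{A short word.}
Take $D=\{1,\dots,k\}$, $v=(\hat q,\mathrm{id})$ and $w=(q,\sigma)$. Restrict
the NFA to words of length at least two and remove its empty transitions. It
has an exponential number $m$ of states. Call a word \emph{good} if the sum
of its letters is non-negative at every fixed point of $\sigma$. Our witness
shows that a good word is accepted. Conversely, every accepted good word
yields a witness that is no longer than the word.

Cut an accepting path of a good word at the first visit to each state, and
remove simple cycles from each piece until none is left. What remains is an
accepting path of length at most $m^2$ that visits the same states. The
removed cycles have length at most $m$, and each can be reinserted any number
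of times. They have at most $(2m+1)^k$ distinct sums; keep one cycle for each
sum. Goodness is then a solvable system of at most $k$ linear inequalities in
the numbers of insertions, with coefficients and constants at most $m^2$ in
absolute value. After adding slack variables, (B) gives an exponentially
bounded solution. So a good word of exponential length is accepted. \qed

\subsection*{Proof of Proposition~\ref{prop:hard}: PSPACE-hardness}

It is PSPACE-complete whether given deterministic finite automata
$(Q_i,\delta_i,\iota_i,F_i)$ accept a common word~\cite{Koz}. Our clause acts
on a fixed prefix of its stream, with entries $y_{i,q}$ for $q\in Q_i$ and
two more entries $b,z$. The head requires $b\ge1$ and all $y_{i,q}\ge1$.
There is a call for each letter $a$ and a call $\#$. They perform the
following simultaneous assignments and change nothing else:
\[
\begin{array}{r@{\quad}l@{\qquad}l}
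a: & b:=b-1, & y_{i,q}:=y_{i,\delta_i(q,a)};\\[2pt]
\#: & b:=z, & y_{i,q}:=y_{i,\iota_i}\text{ if }q\in F_i,\quad
y_{i,q}:=y_{i,\iota_i}-1\text{ otherwise}.
\end{array}
\]
The sequence $\#a_1\dots a_n$ leaves $y_{i,\iota_i}$ unchanged if automaton
$i$ accepts $a_n\dots a_1$, and decrements it otherwise. An infinite
derivation contains infinitely many calls $\#$, because of $b$. So some word
is accepted by all the automata. Conversely, if all accept $a_n\dots a_1$,
then $\#a_1\dots a_n$ can be repeated forever from $b=z=n+1$ and all
$y_{i,q}=2$. Thus the clause is universally observable iff there is no common
word. Its call graph has a cycle, so Lemma~\ref{lem:basic} applies. \qed

\subsection*{Proof of Lemma~\ref{lem:embed}: Embedding}

Choose $r$ limits, and treat each as follows, working below the root and
below the node where they separate. Among the nodes at which another infinite
branch leaves the limit, two have the same sort $\tau$. Let their positions
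be $\rho$ and $\rho\alpha$. A branch leaving at $\rho$ later has two nodes of
the same sort $\nu$, at positions $\rho\beta$ and $\rho\beta\gamma$. The
words $\alpha,\beta,\gamma$ are non-empty, and $\alpha,\beta$ begin with
different indices.

Encode $\s(t)$ by a term of sort $\nu$ that has constructors at the proper
prefixes of $\gamma$ and an encoding of $t$ at $\gamma$. Likewise, encode
$\mathtt{scons}(t,l)$ by a term of sort $\tau$ with encodings of $t$ at
$\beta$ and of $l$ at $\alpha$. Variables are encoded by variables of sort
$\nu$ or $\tau$. Encode an atom by placing an encoding of its $i$-th
argument, made with the $i$-th limit, at that limit's position $\rho$. The
argument places left over are \emph{padding}, and may hold any well-sorted
terms.

To translate the clause, fill the padding of the head with distinct fresh
variables. Fill the padding of the body with any of these variables of the
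right sort. They exist, since each argument of the head contains both $\s$
and $\mathtt{scons}$. Each original variable keeps its name. It receives a
single sort, because it occurs in only one of the $r$ arguments. So the new
clause is test-free.

Since the new head is linear, it matches every encoding of an instance
$\theta(H)$ of the old head. The matcher sends each original variable $X$ to
an encoding of $\theta(X)$. Hence each call produces an encoding of the old
result, and executable sequences remain executable.

For the converse, decode a well-sorted term $t$ as follows, writing
$t|_\gamma$ for its subterm at $\gamma$. As a number, it is $\s$ applied to
the decoding of $t|_\gamma$. As a stream, it is $\mathtt{scons}$ applied to
the decodings of $t|_\beta$ and $t|_\alpha$. If a required position is
missing, the result is a fixed variable. Decoding turns an instance of the
new clause into an instance of the old one, so it preserves derivations and
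their calls. \qed

\subsection*{Proof of Lemma~\ref{lem:flat}: Flattening}

Consider only sorts that occur in the unfoldings of the predicates' types.
Call a sort \emph{recursive} if it occurs properly inside its own unfolding.
The constructor of a recursive sort $\tau$ has exactly one argument from
which $\tau$ is reachable, since two would give two limits. Call it the
\emph{spine} argument. Following spine arguments gives a periodic infinite
branch. If this is the only infinite branch from $\tau$, call $\tau$ a
\emph{ray}. Otherwise the branch is a limit by periodicity, and we call
$\tau$ a \emph{comb}. All sorts along a spine are of the same kind. The
non-spine arguments of a ray have finite unfoldings. Those of a comb contain
no comb, because the rank is at most one.

We map each term $t$ to a sequence $t^\flat$ of terms over $\Sigma_0$, whose
length and sorts depend only on the sort $\tau$ of $t$. If $\tau$ has no
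constructor, the sequence is empty. For $t=f(t_1,\dots,t_n)$ there are three
cases, where $t_j$ denotes the spine argument.
\begin{itemize}
\item If $\tau$ is not recursive, $t^\flat$ is the concatenation of all the
$t_i^\flat$.
\item If $\tau$ is a ray, $t^\flat=\s(t_j^\flat)$.
\item If $\tau$ is a comb, $t^\flat=[d,\bar u\,|\,t_j^\flat]$, where $d$ is a
dummy number and $\bar u$ is the concatenation of the $t_i^\flat$ for
$i\ne j$.
\end{itemize}
A variable $X$ is mapped to a sequence $X^\flat$ of distinct new variables of
the appropriate sorts. These sorts are well defined, since the first case
cannot be nested indefinitely. Flatten an atom by concatenating its flattened
arguments and adding one numerical argument. In a clause, that argument is a
new variable $Z$ throughout. The dummies are distinct fresh variables in the
head, and $Z$ in the body. The new program is test-free, and it has
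polynomial size since $\Sigma$ is fixed. Distinct stream arguments come from
distinct limits, so each predicate has at most one.

Call a well-sorted term or atom \emph{saturated} if the sort of each of its
variables is recursive or has no constructor. Every well-sorted atom has a
saturated instance, and rewriting preserves saturation. By a
\emph{flattening} of a saturated term or atom we mean the result of the map
above, with arbitrary numbers as dummies and as the added argument.

Let $h$ be linear, and let $t$ be saturated and of the same sort. Then $h$
matches $t$ iff $h^\flat$, with fresh dummy variables, matches any given
flattening of $t$. Moreover, if $t=\theta(h)$, the second matcher sends each
$X^\flat$ to a flattening of $\theta(X)$. This follows by induction on $h$.
It is immediate if $h$ is a variable. Otherwise, at a non-recursive sort, $t$
begins with the constructor by saturation, and we pass to the arguments. At a
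ray or comb, both matches fail if $t$ is a variable, and otherwise we again
pass to the arguments. The arguments discarded at a ray always match, since a
saturated term whose sort has a finite unfolding is fully expanded. Their
variables have empty flattenings.

Consequently a saturated atom and any of its flattenings can follow the same
sequences of calls. An executable sequence of the old program is executable
from a saturated atom, hence in the new program. Conversely, suppose a
sequence is executable in the new program from an atom whose numbers and
stream length are at most $N$. Unfold the old predicate's type to a large
depth, saturate, and flatten with $N$ for the dummies and the added argument.
For a large enough depth, all numerical arguments are at least $N$, and the
stream, if present, begins with $N$ entries that are at least $N$. The
sequence is executable from this larger atom, and hence in the old
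program. \qed

\end{document}
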